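# A Shannon Bound on the Private Randomness of Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted curator can answer $d$ counting queries with differential privacy using $O(\log d)$ random bits, and public dithering can make the secret part of the randomness vanishingly small. We prove that such savings are impossible under secure aggregation, whatever encoding the clients use. Suppose that $n$ clients reveal a sum of messages modulo $q$, with $\varepsilon\le1$. Then the information released is at most $O(\log n\log^8q)$ times the clients' private entropy, plus a necessary term proportional to $\delta$. The bound holds for every task and with unlimited public randomness, and it extends to the multi-message shuffle model. Thus any nontrivial accuracy on $d$ counts requires $\widetilde\Omega(d)$ secret bits, an exponential separation from the central model. An additive version of the Gaussian mechanism matches this up to logarithmic factors. The proof rests on a new inequality: the entropy of a modular sum of dependent random variables is at most a polylogarithmic factor above that of the sum of independent copies.

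## 1 Introduction

Differential privacy requires randomness that the adversary cannot see, and in large deployments this randomness is expensive. A trusted curator needs very little of it. Canonne, Su, and Vadhan (2025) showed that $O(\log d)$ bits suffice for $d$ counting queries, and Ghentiyala et al. (2026) achieved this with the optimal error for pure differential privacy. Kalinin and Pagh (2026) separated public from private randomness. Their dithered Gaussian mechanism, with noise scale $\sigma$ and grid width $\xi\gg\sigma$, has private entropy $O(\frac{d\sigma}{\xi}\log\frac{\xi}{\sigma})$. This tends to zero as the grid gets coarser.

These mechanisms all save randomness by rounding the total. In federated learning nobody holds the total: each client encodes its own data, and secure aggregation reveals the modular sum of the encodings. Kalinin and Pagh propose extending their mechanism to this setting, and they identify its lack of additivity as the obstacle. It is not evident that the obstacle is real. The encodings can be arbitrary, and with enough randomness a sum of encodings can simulate any central mechanism (Bitansky et al., 2025).

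**Our contributions.** We show that the obstacle is real, and we determine its cost up to logarithmic factors. Shannon (1949) proved that perfect encryption consumes a secret bit for each bit transmitted. Our main result, Theorem 1, is an analogue for distributed differential privacy: *up to polylogarithmic factors, an aggregation protocol consumes a secret bit for each bit of information it releases.* The theorem assumes nothing about the task, the encoders, the noise, or the length of the message vectors.

For $d$ counting queries it gives a lower bound of $\widetilde\Omega(d)$ private bits, even when the error is a constant fraction of $n$. At Gaussian accuracy the bound survives when the clients share secrets, and it then applies to the entropy of the released sum itself.

We complement this with an *additive Gaussian mechanism*, whose aggregate is an exact post-processing of the Gaussian mechanism. A sparse version answers $d$ counts with $\widetilde O(d)$ private entropy in total. So the dithered mechanism's inheritance of Gaussian privacy carries over to secure aggregation, while its polynomial savings in randomness do not.

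### 1.1 Related work

**Randomness complexity.** To our knowledge, the only earlier lower bounds for general aggregation protocols are inherited from the central model. They are the bound $\log d-O(1)$ on total randomness for small $\varepsilon$ (Canonne et al., 2025) and the one-dimensional bound of Kalinin and Pagh (2026). Ghentiyala (2025) gave efficient central mechanisms based on random shifts. Girgis et al. (2020) studied randomness in the local model, where each message must be private by itself. In our setting a message may be hidden by the noise of other clients.

**Distributed noise addition.** Discrete Gaussian and Skellam noise (Kairouz et al., 2021; Agarwal et al., 2021) are the standard choices for secure aggregation (Bonawitz et al., 2017). The preprint *Rounding Suffices* (2027) shows that locally rounded Gaussians satisfy the Gaussian privacy bound up to a small additive loss in $\delta$. Our mechanism avoids that loss by using a band-limited kernel, the idea behind Widrow's quantization theorem (Widrow and Kollár, 2008).

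**Entropy of sums.** We build on the proof of Marton's polynomial Freiman–Ruzsa conjecture by Gowers, Green, Manners, and Tao (2024, 2025). Their constant is $O(q^3)$, which is too large here because protocols usually have $q>n$. We therefore prove the version we need as a lemma. Our decoupling inequality resembles the correlation gap for submodular functions (Agrawal et al., 2012). Two other known ideas appear in the proofs. Conditioning on random observations reduces correlations (Montanari, 2008; Raghavendra and Tan, 2012), and popular differences have few generators (Chang, 2002; Shkredov and Yekhanin, 2011).

## 2 Background

Logarithms and entropies are binary, $h_2$ is the binary entropy function, and $C,c>0$ denote absolute constants. Throughout, $n,q\ge2$ and
$$L:=\log n\cdot\log^8q .$$

**Definition 1 (Aggregation protocol).** An aggregation protocol modulo $q$ uses a finite abelian group $G$ with $qG=0$, for example $\mathbb Z_q^D$ with any $D$. Client $i\in[n]$ holds an input $x_i$ and computes a message $M_i\in G$ from $x_i$, private randomness $R_i$, and public randomness $U$. The variables $U,R_1,\dots,R_n$ are independent of each other and of the data. The server sees $U$ and $S=M_1+\dots+M_n$. In a protocol *with shared secrets*, the $R_i$ may depend arbitrarily on each other.

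The sum is computed by an ideal aggregator, so the randomness used to implement secure aggregation is free.

**Differential privacy.** Two datasets are neighbors if they differ in one client's input. A protocol is $(\varepsilon,\delta)$-private if the map from the dataset to $(U,S)$ is $(\varepsilon,\delta)$-differentially private. This is implied by privacy for every fixed $U$, the requirement of Kalinin and Pagh.

**Randomness complexity.** The *private entropy* of a protocol is the supremum over datasets of $\sum_iH(M_i\mid U)$. Without shared secrets, it is a lower bound on the expected number of private bits used on the worst dataset (Knuth and Yao, 1976). The *output entropy* $K_{\rm out}$ is the supremum over datasets of $H(S\mid U)$.

**Local and shuffle protocols.** A local protocol with finite message sets is an aggregation protocol modulo 2 in which every client has its own coordinates. In the shuffle model (Cheu et al., 2019), the server learns the histogram of all messages, which is the sum of the clients' histograms. Reducing it modulo $q$ loses nothing when fewer than $q$ messages are sent.

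## 3 A Shannon Bound for Aggregation

**Theorem 1.** *Let $X=(X_1,\dots,X_n)$ be a finitely supported random dataset, with arbitrary dependence between clients, and let $B=\sum_iH(X_i)$. Run an $(\varepsilon,\delta)$-private aggregation protocol modulo $q$ on $X$.*

*(a) With $K=\sum_iH(M_i\mid X_i,U)$, which is at most the private entropy,*
$$I(X;S\mid U)\le H(S\mid U)\le C(1+\varepsilon)L\,\big(e^\varepsilon K+\delta B\big).$$

*(b) If the protocol has shared secrets and $m$ of the $X_i$ are non-constant, then*
$$I(X;S\mid U)\le C(1+\varepsilon)L\,\big(K_{\rm out}+m+\delta B\big).$$

**Conceptual description.** On independent inputs, privacy limits the information released to about one bit per client. On correlated inputs a useful mechanism can release far more: the Gaussian mechanism recovers nearly $n^2$ bits from $n$ identical records. We show that a sum can have large entropy on correlated inputs only if it already has large entropy on independent inputs. There the entropy cannot come from the data, so it must be noise. The first step is the following inequality, which does not involve privacy.

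**Theorem 2 (Decoupling).** *Let $Y_1,\dots,Y_n$ be independent random variables in a finite abelian group $G$ with $qG=0$. There is a subgroup $W\le G$ with*
$$\log|W|+\sum_iH(Y_i\bmod W)\le CL\cdot H(Y_1+\dots+Y_n).$$
*Consequently, if $M_i$ has the same law as $Y_i$ for each $i$, then under any joint distribution*
$$H(M_1+\dots+M_n)\le CL\cdot H(Y_1+\dots+Y_n).$$

The proof reveals random linear combinations of the $Y_i$ until the remaining uncertainty lies in a subgroup. That subgroup depends on what was revealed, and a martingale argument replaces it by a fixed one. Theorem 1 is proved in Appendix B, and Theorem 2 in Appendices C and D.

**Consequences.** For counting queries, $x_i\in\{0,1\}^d$ and the server outputs an estimate $\hat f$ of $\sum_ix_i$. The protocol has *average error* $\alpha$ if $\mathbb E\|\hat f-\sum_ix_i\|_1\le\alpha d$ on every dataset.

**Corollary 3.** *There is $c>0$ such that the following holds for $(\varepsilon,\delta)$-private aggregation protocols modulo $q$ with $\varepsilon\le1$ and $\delta\le c/(nL)$.*

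*(i) If the server can identify each of $2^k\ge8$ given datasets with probability at least $2/3$, the private entropy is at least $ck/L$.*

*(ii) Answering $d$ counts with average error $n/8$ requires private entropy at least $cd/L$. The same holds for shuffle protocols over a finite alphabet that send at most $q/20$ messages in expectation.*

*(iii) Even with shared secrets, answering $d$ counts with average error $\alpha$, where $1\le\alpha\le\min\{n/8,\,cd/L\}$, requires $K_{\rm out}\ge cd/L$.*

For example, take $\varepsilon=1$, $n=d^2$, $\delta=n^{-2}$ and $q=\mathrm{poly}(d)$. A curator attains average error $n/8$ with $O(\log d)$ random bits in total, or with private entropy $o(1)$ by dithering. An aggregation protocol needs $\Omega(d/\log^9d)$ private bits.

The bound also covers adaptive use of the aggregator, as in federated training.

**Corollary 4.** *Consider $T$ rounds with fresh randomness, each of which is an $(\varepsilon,\delta)$-private aggregation protocol modulo $q$ for every value of the earlier transcript. Let $K$ be the sum over rounds of the quantity in Theorem 1(a), conditioned on the earlier transcript. Then the full transcript carries at most $C(1+\varepsilon)L(e^\varepsilon K+T\delta B)$ bits of information about $X$.*

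**Necessity of the terms.** If each client publishes its input with probability $\delta$, then $K=nh_2(\delta)$, while $\delta B$ bits of independent inputs are released. Randomized response with large $\varepsilon$ releases $\Omega(n)$ bits with $K=O(n\varepsilon e^{-\varepsilon})$, so the dependence on $\varepsilon$ must be exponential. One count with discrete Laplace noise releases $\Omega(\log n)$ bits with $K=O(1)$, so $L$ cannot be replaced by a constant.

## 4 Additive Gaussian Mechanism

To match the lower bound, we use a rounding rule for which the law of a sum of rounded values depends only on the sum of the unrounded ones. Let
$$\kappa(t)=\frac38\left(\frac{\sin(\pi t/4)}{\pi t/4}\right)^4,\qquad g_s=\phi_s*\kappa,$$
where $\phi_s$ is the density of $\mathcal N(0,s^2)$.

> **Algorithm 1 (one client).** The input is $x\in\mathbb R^d$. The parameters are $\xi,s>0$, a rate $p\in(0,1]$ and a modulus $q$. If $p<1$, we require $x/\xi\in\mathbb Z^d$.
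> 1. Independently for each $j\in[d]$, with probability $p$ draw $Z_j\in\mathbb Z$ with $\Pr[Z_j=k]=g_s(k-x_j/\xi)$. Otherwise set $Z_j=x_j/\xi$.
> 2. Send $Z\bmod q$.

**Noise distribution.** With $p=1$ the mechanism accepts real inputs and does not increase their sensitivity.

**Proposition 5.** *Let $p=1$ and $\xi=\sigma/(s\sqrt n)$. For every nonempty set $J$ of clients, the sum of their messages is a post-processing of*
$$\sum_{i\in J}x_i+\mathcal N\big(0,\tfrac{|J|}n\sigma^2I_d\big).$$
*Before modular reduction, $\xi$ times the full sum is unbiased, with variance $\sigma^2\big(1+\frac{12}{\pi^2s^2}\big)$ per coordinate. Each message has entropy at most $\frac d2\log(2\pi e(s^2+2))$, independently of $\sigma$.*

**Randomness complexity.** For counts, a few clients per coordinate can supply all the noise.

**Theorem 6.** *Let $\sigma$ make the Gaussian mechanism $(\varepsilon,\delta/2)$-private at sensitivity $\sqrt d$, and suppose $n\ge\lambda:=16\ln(2d/\delta)$. Run Algorithm 1 on counting queries with $\xi=1$, $p=\lambda/n$, $s=2\sigma/\sqrt\lambda$ and $q=3n$. Then:*

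- *the sum of the messages of any fixed set of at least $n/2$ clients is $(\varepsilon,\delta)$-private;*
- *each count can be estimated with mean squared error at most $4\sigma^2+2\lambda$;*
- *the private entropy is $O(d\lambda\log(n+\sigma))$.*

The proofs are in Appendix E. Take $\varepsilon=1$, $\delta=n^{-2}$ and $C\sqrt{d\log d}\le n\le\mathrm{poly}(d)$, and allow moduli polynomial in $d$. Corollary 3 and Theorem 6 then show that the optimal private entropy for $d$ counts is $\widetilde\Theta(d)$ at every average error from $O(\sigma)$ up to $n/8$.

## 5 Conclusion and Future Directions

Replacing a trusted curator by an aggregator or a shuffler raises the private randomness of counting queries from logarithmic to nearly linear. For every task, the private entropy of such a protocol bounds the information it can release.

We have not optimized the logarithmic factors. Our bound depends on $\log q$, so it weakens when the modulus or the number of shuffled messages is exponentially large. We do not know whether the second inequality of Theorem 2 holds with an absolute constant in all abelian groups. Interactive protocols in which clients keep secret state between rounds also remain open.

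## A Privacy and Entropy Basics

For distributions $P,Q$ on a finite set, put $\delta_\varepsilon(P,Q)=\sum_g\max\{P(g)-e^\varepsilon Q(g),0\}$. Post-processing does not increase this quantity, and
$$1-d_{\rm TV}(P,Q)=\sum_g\min\{P(g),Q(g)\}\ge e^{-\varepsilon}\big(1-\delta_\varepsilon(P,Q)\big).\tag{1}$$
For a protocol, let $\delta_u(x,x')$ be the value of $\delta_\varepsilon$ for the laws of $S$ on the datasets $x$ and $x'$, given $U=u$. Privacy says that $\mathbb E_U\,\delta_U(x,x')\le\delta$ for neighbors.

Let $Y'$ be an independent copy of $Y$. Since $1-t\le\log(1/t)$ on $(0,1]$,
$$1-\max_y\Pr[Y=y]\le\Pr[Y\ne Y']\le H(Y).\tag{2}$$

The *Ruzsa distance* is $\operatorname{dist}[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. We use three standard facts, valid in every abelian group (Gowers et al., 2025, Appendix A).

- **(R1)** The distance is nonnegative and symmetric, and it satisfies the triangle inequality. In particular $\operatorname{dist}[X;X]\le2\operatorname{dist}[X;Y]$.
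- **(R2)** For independent $X,Y,Z$, we have $H(X+Y+Z)\le H(X+Y)+H(Y+Z)-H(Y)$.
- **(R3)** (Entropic Balog–Szemerédi–Gowers lemma.) For any jointly distributed $X,Y$ with sum $Z$,
$$\mathbb E_{z\sim Z}\operatorname{dist}[(X\mid Z=z);(Y\mid Z=z)]\le3I(X;Y)+2H(Z)-H(X)-H(Y).$$

For a subgroup $V$, write $\operatorname{dist}[X;V]$ for the distance to the uniform law on $V$. Since $H(X)\le H(X\bmod V)+\log|V|$,
$$2\operatorname{dist}[X;V]=2H(X\bmod V)+\log|V|-H(X)\ge H(X\bmod V).\tag{3}$$

## B Lower Bound

We deduce Theorem 1 from Theorem 2 and two lemmas.

**Lemma 7.** *Let $X\sim\pi$, and let $Z$ have law $P_x$ given $X=x$. For every distribution $Q$,*
$$I(X;Z)\le6(1+\varepsilon)\sum_x\pi(x)\,d_{\rm TV}(P_x,Q)+2\sum_{x,x'}\pi(x)\pi(x')\,\delta_\varepsilon(P_x,P_{x'})\log\frac1{\pi(x)}.$$

*Proof.* Let $\bar P=\sum_x\pi(x)P_x$. Fix $x$, and put $r=P_x/\bar P\le1/\pi(x)$ and $\bar\delta=\sum_{x'}\pi(x')\delta_\varepsilon(P_x,P_{x'})$. The event $E=\{r>2e^\varepsilon\}$ satisfies
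$$P_x(E)\le e^\varepsilon\bar P(E)+\bar\delta\le\tfrac12P_x(E)+\bar\delta,$$
so $P_x(E)\le2\bar\delta$. For $1<r\le2e^\varepsilon$, the inequality $r\ln r\le(r-1)(1+\ln r)$ gives $r\log r\le3(1+\varepsilon)(r-1)$. Discarding the terms with $r\le1$, we get
$$\mathrm{KL}(P_x\|\bar P)\le3(1+\varepsilon)\,d_{\rm TV}(P_x,\bar P)+2\bar\delta\log\frac1{\pi(x)}.$$
Average over $x$, and use $\mathbb E\,d_{\rm TV}(P_X,\bar P)\le2\,\mathbb E\,d_{\rm TV}(P_X,Q)$. ∎

**Lemma 8.** *Let $N$ be a random element of $G$, where $qG=0$. Suppose the subgroup $V$ is generated by elements $a$ with $d_{\rm TV}(N,N+a)\le1-\omega$. Then $\log|V|\le\frac2\omega H(N)\log q$.*

*Proof.* Add the generators one at a time, skipping those already in the current subgroup $W$. Let $a\notin W$ be the next one and $W'=W+\langle a\rangle$, so that $|W'|\le q|W|$.

The laws of $N$ and $N+a$ modulo $W$ overlap in mass at least $\omega$. Let $p$ be the law of $N\bmod W$ conditioned on a coset of $W'$. Translation by $a$ has no fixed point in $G/W$, so by (2),
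$$\sum_g\min\{p(g),p(g+a)\}\le2(1-\max p)\le2H(p).$$
Averaging over cosets gives $H(N\bmod W)-H(N\bmod W')\ge\omega/2$. Hence there are at most $2H(N)/\omega$ steps. ∎

Let $X'$ have independent coordinates with the same marginals as $X$, and let $S'$ be the aggregate on $X'$. By the chain rule and independence, every variable $Z$ satisfies
$$I(X';Z)\le\sum_iI(X_i';Z\mid X'_{-i}).\tag{4}$$

*Proof of Theorem 1(b).* Let $R=(R_1,\dots,R_n)$. Given $(U,R)$, the messages on $X'$ are independent and have the same marginals as the messages on $X$. Since $X$ is independent of $(U,R)$, Theorem 2 gives
$$I(X;S\mid U)\le H(S\mid U,R)\le CL\,H(S'\mid U,R)\le CL\,H(S'\mid U).$$
Moreover $H(S'\mid U)\le K_{\rm out}+I(X';S'\mid U)$. Apply (4) and Lemma 7 for each value of $U$, bounding total variation by 1. Constant inputs contribute nothing, so averaging gives $I(X';S'\mid U)\le6(1+\varepsilon)m+2\delta B$. ∎

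*Proof of Theorem 1(a).* We must now avoid paying a constant for every client. We do so by passing to a quotient in which low-entropy clients send almost constant messages.

Let $X^0$ be an independent copy of $X'$. Fix $U=u$ and $X^0=x^0$. Below, $\mathbb E$ denotes the average over these two choices. Let $h_i(x)$ be the entropy of client $i$'s message on input $x$, and let $m_i(x)$ be a most likely message. By (2), the message differs from $m_i(x)$ with probability at most $h_i(x)$. Let $N$ be the aggregate on $x^0$, so that $\mathbb E\,H(N)\le K$.

**Choosing the quotient.** For $x$ in the support of $X_i$, let $\delta_i(x)=\delta_u(x^0,y)$, where $y$ is $x^0$ with its $i$th entry replaced by $x$. Call $x$ *good for $i$* if
$$h_i(x)\le e^{-\varepsilon}/8,\qquad h_i(x^0_i)\le e^{-\varepsilon}/8,\qquad\delta_i(x)\le1/2.$$
In that case the aggregates on $x^0$ and $y$ are at total variation distance at most $1-e^{-\varepsilon}/2$, by (1). Replacing client $i$'s message by its most likely value in both aggregates increases the distance by at most $e^{-\varepsilon}/4$. Adding an independent message of client $i$ on input $x_i^0$ to both does not increase it. Therefore
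$$d_{\rm TV}\big(N,\;N+m_i(x)-m_i(x_i^0)\big)\le1-e^{-\varepsilon}/4.$$
Let $V$ be generated by the differences $m_i(x)-m_i(x^0_i)$, over all $i$ and all $x$ good for $i$. Lemma 8 gives
$$\mathbb E\log|V|\le8e^\varepsilon K\log q.\tag{5}$$

Let $\rho_i$ be the probability that client $i$'s message on $X_i'$ differs from $m_i(x_i^0)$ modulo $V$. Given $X_i'=x$, this probability is at most
$$8e^\varepsilon\big(h_i(x)+h_i(x_i^0)\big)+2\delta_i(x).$$
Indeed, it is at most $h_i(x)$ if $x$ is good, and otherwise the displayed expression exceeds 1. Since $\delta_i(x_i^0)=0$, the average of $\delta_i(X_i')$ is at most $\delta\Pr[X_i'\ne X_i^0]\le\delta H(X_i)$. Thus
$$\sum_i\mathbb E\rho_i\le16e^\varepsilon K+2\delta B.\tag{6}$$

**Independent inputs.** Put $\bar S=S'\bmod V$. Given $X'_{-i}$, apply Lemma 7 to the channel from $X_i'$ to $\bar S$. Take for $Q$ the law of $\bar S$ when client $i$ sends $m_i(x_i^0)$. The first sum in the lemma is then at most $\rho_i$, so
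$$\mathbb E\,I(X_i';\bar S\mid X'_{-i})\le6(1+\varepsilon)\,\mathbb E\rho_i+2\delta H(X_i).$$
We also have $\mathbb E\,H(\bar S\mid X')\le K$. Together with (4) and (6), this yields
$$\mathbb E\,H(\bar S)\le100(1+\varepsilon)\big(e^\varepsilon K+\delta B\big).\tag{7}$$

**Correlated inputs.** Given $U=u$, the messages on $X'$ are independent and have the same marginals as those on $X$. Theorem 2 in $G/V$ gives, for every $x^0$,
$$H(S\mid U=u)\le\log|V|+CL\,H(\bar S).$$
Average this inequality and apply (5) and (7). ∎

*Proof of Corollary 3.* For (i), let $X$ be uniform on the given datasets. Then $B\le nk$, and Fano's inequality gives $I(X;S\mid U)\ge\frac23k-1\ge k/3$. For small $c$, the $\delta$ term in Theorem 1(a) is at most $k/6$, and the claim follows.

For (ii), give all clients the same uniformly random $\theta\in\{0,1\}^d$, so that $B=nd$. Thresholding $\hat f$ at $n/2$ recovers $\theta$ with an expected fraction of errors at most $1/4$. For a shuffle protocol, first reduce the histograms modulo $q$. This preserves privacy and does not increase entropy. By Markov's inequality, it raises the error fraction by at most $1/20$. In both cases, Fano's inequality for each bit and concavity of $h_2$ give
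$$I(X;S\mid U)\ge d\,(1-h_2(0.3))\ge d/9.$$
Now apply Theorem 1(a) as before.

For (iii), give $\theta$ to $m=\lceil8\alpha\rceil\le\min\{n,9\alpha\}$ clients and $0$ to the others, and threshold at $m/2$. Again $I(X;S\mid U)\ge d/9$. In Theorem 1(b) we have $m+\delta B\le10cd/L$, which proves the claim for small $c$. ∎

*Proof of Corollary 4.* In each round, apply Theorem 1(a) to the law of $X$ given the earlier transcript. Conditioning does not increase $B$ on average. Sum over rounds using the chain rule. ∎

## C Decoupling

All groups in this appendix and the next are finite, abelian, and satisfy $qG=0$. We need the following form of the polynomial Freiman–Ruzsa theorem, which is proved in Appendix D.

**Lemma 9.** *There is $P=O(\log^7q)$, with $P\ge1$, such that every random variable $X$ in $G$ satisfies $\operatorname{dist}[X;V]\le P\operatorname{dist}[X;X]$ for some subgroup $V$.*

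For a random vector $Y\in G^n$ and $a\in\mathbb Z_q^n$, write $Y_a=\sum_ia_iY_i$. Let $h(Y)$ be the average of $H(Y_a)$ over uniform $a$.

A *description* of $Y$ is a finitely valued variable $Z$, jointly distributed with $Y$, together with subgroups $V_z$ such that every $Y_i\bmod V_z$ is constant given $Z=z$. Its *cost* is $I(Y;Z)+\mathbb E\log|V_Z|$.

**Lemma 10.** *Every random vector $Y\in G^n$ has a description of cost at most $151P\,h(Y)$.*

*Proof.* Let $\operatorname{cost}(Y)$ be the infimum of the costs of descriptions. Let $\Lambda$ be the least constant such that $\operatorname{cost}(Y)\le\Lambda h(Y)$ for all $G$ and all $Y\in G^n$. It is finite, since taking $Z=Y$ gives $\operatorname{cost}(Y)\le\sum_iH(Y_i)\le q^nh(Y)$.

Descriptions can be built in two stages. Take any finitely valued $Z$ and any subgroups $V_z$, and let $Y^z$ be $Y\bmod V_z$ conditioned on $Z=z$. Draw a description of $Y^z$ using only $z$ and $Y\bmod V_z$, and lift its subgroups to $G$. This shows that
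$$\operatorname{cost}(Y)\le I(Y;Z)+\mathbb E\log|V_Z|+\Lambda\,\mathbb E_z\,h(Y^z).\tag{8}$$
Put $\gamma=1/(50P)$. We will find $Z$ and $V_z$ such that
$$I(Y;Z)+\mathbb E\log|V_Z|\le3h(Y),\qquad\mathbb E_z\,h(Y^z)\le(1-\gamma)h(Y).\tag{9}$$
Then (8) gives $\Lambda\le3+(1-\gamma)\Lambda$, so $\Lambda\le150P$. This proves the lemma, the case $h(Y)=0$ being trivial.

Let $a,a',b$ be independent and uniform in $\mathbb Z_q^n$, and independent of $Y$. Let $t_0\ge t_1\ge t_2$ be the averages over these coefficients of
$$H(Y_b),\qquad H(Y_a\mid Y_b),\qquad H(Y_{a'}\mid Y_a,Y_b).$$
Thus $t_0=h(Y)$.

**Case 1: $t_2\le(1-\gamma)t_0$.** Take $Z=(a,b,Y_a,Y_b)$ and trivial subgroups. Then $I(Y;Z)\le2t_0$ and $\mathbb E_zh(Y^z)=t_2$, so (9) holds.

**Case 2: $t_0-t_2<\gamma t_0$.** Let $\tilde Y$ be $Y$ conditioned on a value of $Y_b$. Write $\mathbb E$ for the average over $a,a',b$ and that value. The vectors $a$ and $b-a$ are independent and uniform, and $Y_a+Y_{b-a}=Y_b$. So (R3) and (R1) give
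$$\mathbb E\operatorname{dist}[\tilde Y_a;\tilde Y_a]\le6(t_0-t_1)\le6\gamma t_0.$$
Let $V_a$ be the subgroup that Lemma 9 provides for $\tilde Y_a$. It depends on $a$, $b$ and $Y_b$. Put
$$\beta=\mathbb E\operatorname{dist}[\tilde Y_a;V_a]\le6P\gamma t_0,\qquad u=\mathbb E\,H(\tilde Y_a\bmod V_a),\qquad v=\mathbb E\log|V_a|.$$
By (3), $2\beta=2u+v-t_1$ and $u\le2\beta$.

We show that $V_a$ also captures most of the fresh combination $\tilde Y_{a'}$. The sum $\tilde Y_{a+a'}$ and the residues $\tilde Y_a\bmod V_a$ and $\tilde Y_{a'}\bmod V_{a'}$ determine $\tilde Y_a$ modulo $V_a\cap V_{a'}$. Hence
$$t_1+t_2=\mathbb E\,H(\tilde Y_a,\tilde Y_{a'})\le t_1+2u+\mathbb E\log|V_a\cap V_{a'}|.$$
A coset of $V_{a'}$ meets $|V_{a'}|/|V_a\cap V_{a'}|$ cosets of $V_a$. Therefore
$$\mathbb E\,H(\tilde Y_{a'}\bmod V_a)\le u+v-(t_2-2u)=u+2\beta+t_1-t_2\le25P\gamma t_0=t_0/2.$$
Take $Z=(a,b,Y_b)$ with the subgroup $V_a$. The last display says that $\mathbb E_zh(Y^z)\le t_0/2$. Also $I(Y;Z)=t_0$ and $v\le t_1+2\beta\le2t_0$. So (9) holds. ∎

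The next lemma removes the dependence of the subgroup on $Z$.

**Lemma 11.** *Let $Y_1,\dots,Y_n$ be independent, let $(Z,V_Z)$ be a description of $Y$, and put $v=\mathbb E\log|V_Z|$ and $k=1+\lceil\log n\rceil$. Then some fixed subgroup $W$ satisfies*
$$\log|W|+\sum_jH(Y_j\bmod W)\le k\,I(Y;Z)+5v.$$

*Proof.* For subgroups $A,W$, write $\ell(A/W)=\log|A+W|-\log|W|$. Set $W_0=\{0\}$. Given $Y_{\le j}$, let $W_j$ minimize
$$\log|W|+2\,\mathbb E\big[\ell(V_Z/W)\mid Y_{\le j}\big]$$
over subgroups $W\supseteq W_{j-1}$, with ties broken deterministically. Since $W_{j-1}$ is a candidate, the expected minimum does not increase with $j$. Hence
$$\mathbb E\log|W_n|\le2v.\tag{10}$$

Fix $Y_{\le j}$ and a subgroup $A\supseteq W_j$. Counting orders gives
$$\ell(V_Z/W_j)-\ell(V_Z/A)=\ell\big((A\cap(V_Z+W_j))/W_j\big).$$
Comparing $W_j$ with the candidate $A$ therefore yields
$$\mathbb E\Big[\ell\big((A\cap(V_Z+W_j))/W_j\big)\;\Big|\;Y_{\le j}\Big]\le\tfrac12\,\ell(A/W_j).\tag{11}$$

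Draw $Z^1,\dots,Z^k$ independently from the law of $Z$ given $Y_{\le j}$, and let $A_j=\bigcap_l(V_{Z^l}+W_j)$. Applying (11) $k-1$ times gives $\mathbb E\,\ell(A_j/W_j)\le2^{1-k}v\le v/n$.

Each $Z^l$ determines $Y_j$ modulo $V_{Z^l}$, so together they determine $Y_j$ modulo $\bigcap_lV_{Z^l}\subseteq A_j$. Their conditional independence gives
$$I(Y_j;Z^1,\dots,Z^k\mid Y_{<j})\le k\,I(Y_j;Z\mid Y_{<j}).$$
Since $W_{j-1}$ is a function of $Y_{<j}$, it follows that
$$\begin{aligned}H(Y_j\bmod W_{j-1}\mid Y_{<j})&\le k\,I(Y_j;Z\mid Y_{<j})+\mathbb E\,\ell(A_j/W_{j-1})\\&\le k\,I(Y_j;Z\mid Y_{<j})+\frac vn+\mathbb E\log|W_j|-\mathbb E\log|W_{j-1}|.\end{aligned}$$
By (10), the right sides sum over $j$ to at most $k\,I(Y;Z)+3v$.

For a fixed subgroup $W$, put $f_j(W)=H(Y_j\bmod W)$. As $Y_j$ is independent of $Y_{<j}$, the left side above equals $\mathbb Ef_j(W_{j-1})$. This is at least $\mathbb Ef_j(W_n)$, because $f_j$ can only decrease when the subgroup grows. Thus
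$$\mathbb E\Big[\log|W_n|+\sum_jf_j(W_n)\Big]\le k\,I(Y;Z)+5v,$$
and some value of $W_n$ is the required subgroup. ∎

*Proof of Theorem 2.* Expand the entries of $a$ in binary. Then $Y_a$ is a function of $\lceil\log q\rceil$ sums over subsets of the $Y_i$. By independence, each such sum has entropy at most $H(\sum_iY_i)$. So
$$h(Y)\le\lceil\log q\rceil\,H\Big(\sum_iY_i\Big).$$
Lemmas 10 and 11 now give the first claim. The second follows from $H(\sum_iM_i)\le\log|W|+\sum_iH(M_i\bmod W)$. ∎

## D A Freiman–Ruzsa Bound for Large Moduli

As in Gowers et al. (2024, 2025), we minimize a penalized Ruzsa distance and apply (R3) to nearly independent linear combinations. We obtain the near independence from a bound on circuit size.

**Lemma 12.** *Let $\eta=\operatorname{dist}[X;X]$. If $Y\in G^r$ is computed from independent copies of $X$ by a circuit of $g$ additions and subtractions, then $H(Y)\le rH(X)+3g\eta$.*

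*Proof.* Insert a copy gate before one argument of every gate, so that each gate reads two distinct wires. Let $v_w$ be the value on wire $w$. Attach to each wire an independent copy $X_w$ of $X$, taking $X_w=v_w$ on input wires. For every other wire, define
$$e_w=X_w-X_{w'}\qquad\text{or}\qquad e_w=X_w-(X_{w'}\pm X_{w''}),$$
according to the gate that computes $w$. The entropy of $e_w$ is $H(X)+\eta$ in the first case. It is at most $H(X)+2\eta$ in the second, by (R2) with the term whose sign differs from the other two in the middle.

The inputs together with $e=(e_w)_w$ are in bijection with $(X_w)_w$. Comparing entropies gives $I(\text{inputs};e)\le3g\eta$, and hence $I(Y;e)\le3g\eta$. By induction along the circuit, each $X_w-v_w$ is a function of $e$. So $H(Y\mid e)\le rH(X)$. ∎

*Proof of Lemma 9.* We first show how to halve the self-distance of any $X$. Write $\eta=\operatorname{dist}[X;X]$.

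**Dense linear maps add little entropy.** Let $b=2^k$ and fix $A\in\mathbb Z_q^{b\times b}$. Strassen's (1969) algorithm multiplies $A$ by an array $\mathbf X\in G^{b\times b}$ using $7^k$ multiplications by fixed scalars and $O(7^k)$ additions and subtractions. It applies here because its identities are bilinear over $\mathbb Z$. Each scalar multiplication takes $O(\log q)$ gates, so the circuit has $g=O(7^k\log q)$ gates.

Choose the least $k\ge2$ for which this bound is at most $8^k/576$. Since $(8/7)^6>2$, we have $b=O(\log^6q)$.

Let $T=A(X_1,\dots,X_b)^\top$, where the $X_j$ are independent copies of $X$. If $\mathbf X$ is also filled with independent copies, the first $r$ rows of $A\mathbf X$ consist of $b$ independent copies of $T_{\le r}$. Lemma 12, divided by $b$, gives
$$H(T_{\le r})\le rH(X)+b^2\eta/192.\tag{12}$$

**Two nearly independent rows.** Now take $A$ uniform in $\mathrm{GL}_b(\mathbb Z_q)$, and let $F(r)=\mathbb E_AH(T_{\le r})-rH(X)$. Then $F(0)=F(b)=0$. The law of $A$ is invariant under row operations, so the slopes $s_r=F(r+1)-F(r)$ satisfy
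$$s_r-s_{r+1}=\mathbb E_A\,I(T_{r+1};T_{r+2}\mid T_{\le r})\ge0.$$
Concavity and (12) give $s_{b/4}\le b\eta/48$ and $s_{3b/4}\ge-b\eta/48$. So some $r$ with $b/4\le r<3b/4$ satisfies
$$s_r-s_{r+1}\le\eta/12,\qquad s_{r+1}\ge-b\eta/48.$$

Let $Y$ be $T_{r+1}$ conditioned on $A$, $T_{\le r}$ and $T_{r+1}+T_{r+2}$, and let $\mathbb E$ average over these values. Given $A$ and $T_{\le r}$, the variables $T_{r+1}$, $T_{r+2}$ and their sum have the same average entropy, again by invariance. So (R3) and (R1) give
$$\mathbb E\operatorname{dist}[Y;Y]\le6(s_r-s_{r+1})\le\eta/2.\tag{13}$$

Invariance also gives $\mathbb E\,H(Y)=H(X)+s_{r+1}$. For a further independent copy $X'$ of $X$, removing the conditioning and applying Lemma 12 gives
$$\mathbb E\,H(Y-X')\le\mathbb E_AH(T_{r+1}-X')\le H(X)+O(b\log q)\,\eta.$$
Hence, for a constant $D=O(b\log q)=O(\log^7q)$,
$$\mathbb E\operatorname{dist}[Y;X]\le D\eta.\tag{14}$$

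**Minimization.** Let $X_0$ be the variable in the statement of the lemma. By compactness, some law $X$ on $G$ minimizes
$$\tau(X)=\operatorname{dist}[X;X]+\frac1{4D}\operatorname{dist}[X;X_0].$$
By (13), (14) and the triangle inequality, $\mathbb E\,\tau(Y)\le\tau(X)-\eta/4$. So $\eta=0$ at the minimizer.

This means that $X-X'$ is independent of $X'$. The law of $X$ is then invariant under all differences of its support, so it is uniform on a coset of a subgroup $V$. Finally,
$$\operatorname{dist}[X_0;V]=4D\,\tau(X)\le4D\,\tau(X_0)=(4D+1)\operatorname{dist}[X_0;X_0].\qquad∎$$

## E Properties of the Additive Gaussian Mechanism

The integrals $\int_{\mathbb R}y^{-4}\sin^4y\,dy=2\pi/3$ and $\int_{\mathbb R}y^{-2}\sin^4y\,dy=\pi/2$ show that $\kappa$ is a symmetric probability density with variance $12/\pi^2$. Its Fourier transform $\hat\kappa(\theta)=\int\kappa(t)e^{\mathrm i\theta t}dt$ is a multiple of the fourfold convolution of the indicator of $[-\pi/4,\pi/4]$. It therefore vanishes for $|\theta|\ge\pi$.

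Let $g$ be a convolution power of $\kappa$ or of $g_s$. Then $g$ is continuous, $g(t)=O(t^{-4})$, and $\hat g$ vanishes for $|\theta|\ge\pi$. For real $y$ and $|\theta|\le\pi$, Poisson summation gives
$$\sum_{k\in\mathbb Z}g(k-y)e^{\mathrm i\theta k}=\sum_{l\in\mathbb Z}\hat g(\theta+2\pi l)\,e^{\mathrm i(\theta+2\pi l)y}=\hat g(\theta)\,e^{\mathrm i\theta y}.\tag{15}$$
Thus $k\mapsto g(k-y)$ is a probability distribution on $\mathbb Z$, with the same mean and variance as the density $g(\cdot-y)$.

Let $Z_1,\dots,Z_m$ be independent with laws $g_s(\cdot-y_i)$ on $\mathbb Z$, and put $y=\sum_iy_i$. Multiplying the characteristic functions in (15) shows that
$$\Pr\Big[\sum_iZ_i=k\Big]=g_s^{*m}(k-y)=\mathbb E_{w\sim\mathcal N(y,\,ms^2)}\;\kappa^{*m}(k-w).\tag{16}$$

*Proof of Proposition 5.* By (16), each coordinate of the sum over $J$ can be generated in two steps. First draw $w\sim\mathcal N(\sum_{i\in J}x_{ij}/\xi,\;|J|s^2)$, and then draw $k$ with probability $\kappa^{*|J|}(k-w)$. The second step does not use the data, and $\xi^2|J|s^2=|J|\sigma^2/n$. This proves the first claim.

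Each $Z_j$ in Algorithm 1 has mean $x_j/\xi$ and variance $s^2+12/\pi^2$, which gives the second claim. The third follows from the bound $H(Z)\le\frac12\log\big(2\pi e(\operatorname{Var}Z+\frac1{12})\big)$ for integer-valued $Z$ (Cover and Thomas, 1991, Theorem 9.7.1). ∎

*Proof of Theorem 6.*

**Privacy.** Fix $J$ with $|J|\ge n/2$. Let $m_j$ be the number of clients in $J$ that draw noise in coordinate $j$. Its mean is at least $\lambda/2$, so the Chernoff bound gives $\Pr[m_j<\lambda/4]\le e^{-\lambda/16}=\delta/(2d)$.

Hence, except with probability $\delta/2$, every coordinate has $m_js^2\ge\sigma^2$. The choice of who draws noise is independent of the data. Given such a choice, (16) and the integrality of the inputs show that the sum is a post-processing of $\sum_{i\in J}x_i+\mathcal N(0,\sigma^2I_d)$. The sum is therefore $(\varepsilon,\delta)$-private.

**Error bound.** In each coordinate, the total noise has mean zero and variance $\lambda(s^2+12/\pi^2)\le4\sigma^2+2\lambda$. The server takes the representative of the sum in $[-n,2n)$ and clips it to $[0,n]$. If the noise is below $n$ in absolute value, there is no wraparound. Otherwise the error is at most $n$. In both cases the error is at most the absolute value of the noise.

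**Private entropy.** Summing over clients and coordinates bounds the private entropy by
$$nd\Big(h_2(p)+\frac p2\log\big(2\pi e(s^2+2)\big)\Big)=O\big(d\lambda\log(n+\sigma)\big).\qquad∎$$
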